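# Exact Stability Criteria for Quasiconvex Set-Valued Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite-dimensional set-valued optimization problems whose epigraphs converge in the sense of Painlevé–Kuratowski. Consider a problem with closed epigraph and convex sublevel sets. We prove that the minimal point sets converge along every approximating sequence of the same kind if and only if the minimal points fill the boundary of the upper image and those with bounded preimage are dense among them. A companion criterion is proved for the minimizer sets. Both criteria remain sufficient when the approximations merely have closed epigraphs and connected sublevel sets. They correct and sharpen the stability theorems of Li, Wang and Lin for naturally quasi-functions, which fail as stated. Under the hypotheses of those authors, convergence is restored by an outer limit condition on the graphs or, for convex-valued approximations, by a slowly vanishing dilation of the ordering cone.

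**Keywords** Set-valued optimization · Painlevé–Kuratowski convergence · Quasiconvexity · Naturally quasi-functions · Minimal point sets · Minimizer sets

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31

## 1 Introduction

Whether solutions survive a perturbation of the data is a basic question of vector optimization. Attouch and Riahi [1] approached it through set convergence. Convex problems were treated by Lucchetti and Miglierina [2], Miglierina and Molho [3] and Oppezzi and Rossi [4], and properly quasiconvex ones in [5,6]. For set-valued objectives, the early results of Huang [7] were followed by those of Li, Wang and Lin [8]. Their main result, Theorem 3.4 together with Theorem 4.1, asserts the convergence of the minimal and weak minimal point sets and of the corresponding minimizer sets when the epigraphs converge. It assumes upper semicontinuous, compact-valued, naturally quasi-functions on convergent convex sets. The limit problem must also be strictly naturally quasi-functional and rotund-valued, with bounded sublevel sets.

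Later work has given sufficient conditions in other settings, using asymptotic analysis [9,10], quasiconnectedness for set order relations [11,12], or general ordering sets [13]. The closest necessary and sufficient conditions known to us are those of Xiang and Zhou [14] and Xiang and Yin [15]; see also [16]. They concern uniform perturbations of continuous vector functions on compact sets. There, upper semicontinuity of the solution map corresponds to the equality of efficient and weakly efficient solutions, and lower semicontinuity to a localization of the preimages of efficient values. Such perturbations need not preserve quasiconvexity. Moreover, epigraphical convergence permits two further effects: solutions may escape to infinity, and minimal points may approach points outside the image of the limit problem.

The second effect makes the main result of [8] false as stated, even for convex vector functions on an interval (Example 3.1). Our purpose is to replace it by necessary and sufficient conditions. For problems with closed epigraphs and convex sublevel sets, Theorem 3.2 characterizes the convergence of the minimal point sets along all approximating sequences in this class. Theorem 4.2 does the same for the minimizer sets. Neither theorem assumes upper semicontinuity, compact or rotund values, strictness, bounded sublevel sets, or convergence of the feasible sets. For sufficiency, the approximations need only closed epigraphs and connected sublevel sets. Under the hypotheses of [8], both criteria reduce to one condition, which is necessary already within the class of approximations used there. That condition is restrictive, so we also give two ways of obtaining convergence without it.

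Section 2 fixes the terminology and proves the auxiliary facts. Minimal point sets are treated in Sect. 3 and minimizer sets in Sect. 4. Section 5 summarizes the results and their limits.

## 2 Preliminaries

Let $P\subseteq\mathbb R^l$ be a pointed, closed and convex cone with nonempty interior. We write $y\le z$ if $z-y\in P$, and $y<z$ if $z-y\in\operatorname{int}P$. Fix $e\in\operatorname{int}P$ and a linear functional $\xi$ that is positive on $P\setminus\{0\}$, with $\xi(e)=1$. Then $\|p\|\le c\,\xi(p)$ on $P$ for some $c>0$. The closed ball with center $w$ and radius $r$ is $\mathbb B(w,r)$. The empty set counts as convex and connected, and $d(w,\emptyset)=+\infty$.

A *problem* $(A,F)$ consists of a nonempty set $A\subseteq\mathbb R^k$ and a mapping $F$ with nonempty values $F(x)\subseteq\mathbb R^l$ for $x\in A$. We put
$$\operatorname{gph}F:=\{(x,y):x\in A,\ y\in F(x)\},\qquad \operatorname{epi}F:=\operatorname{gph}F+(\{0\}\times P).$$
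Every nonempty subset of $\mathbb R^k\times\mathbb R^l$ that is stable under addition of $\{0\}\times P$ is the epigraph of a problem, since it can be taken as the graph. The *upper image*, the *sublevel sets* and the *sections* of $(A,F)$ are
$$D:=F(A)+P,\qquad F^\alpha:=\{x:(x,\alpha)\in\operatorname{epi}F\},\qquad S(\alpha):=\{(x,y)\in\operatorname{epi}F:y\le\alpha\}.$$

**Definition 2.1** A point $y\in F(A)$ is

(i) *minimal* if $(F(A)-y)\cap(-P)=\{0\}$;

(ii) *weak minimal* if $(F(A)-y)\cap(-\operatorname{int}P)=\emptyset$;

(iii) *Henig minimal* if $(F(A)-y)\cap(-P')=\{0\}$ for some convex cone $P'$ with $P\setminus\{0\}\subseteq\operatorname{int}P'$.

These points form the sets $M$, $M^w$ and $M^H$. The pairs $(x,y)\in\operatorname{gph}F$ with $y$ in $M$, $M^w$, $M^H$ form the *minimizer sets* $E$, $E^w$, $E^H$.

Thus $M^H\subseteq M\subseteq M^w$ and $E^H\subseteq E\subseteq E^w$. Our criteria involve three further sets:
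$$M_b:=\{y\in M:F^y\text{ is bounded}\},\qquad E_s:=\{(x,y)\in E:F^y=\{x\}\},$$
$$W:=\{(x,y)\in\operatorname{epi}F:y\in\partial D\}.$$
A subscript $n$ marks the corresponding objects of a problem $(A_n,F_n)$.

**Definition 2.2** For sets $C_n$, let $\liminf_nC_n:=\{w:d(w,C_n)\to0\}$ and $\limsup_nC_n:=\{w:\liminf_nd(w,C_n)=0\}$. We write $C_n\to C$ if both sets equal $C$. A sequence $(A_n,F_n)$ is an *approximating sequence* for $(A,F)$ if $\operatorname{epi}F_n\to\operatorname{epi}F$.

This is the convergence used in [8]. Both limit sets are always closed, so the limit problem has a closed epigraph. Also, $D\subseteq\liminf_nD_n$.

Following [17,8], $F$ is a *naturally quasi-$P$-function* ($P$-NQF) on a convex set $A$ if, for all $(x_1,y_1),(x_2,y_2)\in\operatorname{gph}F$ and $\lambda\in[0,1]$, there is $\eta\in[0,1]$ with
$$\eta y_1+(1-\eta)y_2\in F(\lambda x_1+(1-\lambda)x_2)+P.$$
It is $P$-SNQF if $P$ can be replaced by $\operatorname{int}P$ whenever $x_1\ne x_2$ and $0<\lambda<1$. A convex set is *rotund* if the open segment between any two distinct points of it meets its interior.

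**Definition 2.3** A problem $(A,F)$ is

(i) *level-connected* if $\operatorname{epi}F$ is closed and every $F^\alpha$ is connected;

(ii) *quasiconvex* if $\operatorname{epi}F$ is closed and every $F^\alpha$ is convex;

(iii) *natural* if $A$ is closed and convex, and $F$ is upper semicontinuous, compact-valued and $P$-NQF on $A$;

(iv) *strict* if it is natural and $F$ is $P$-SNQF and rotund-valued.

A sequence has one of these properties if all its terms do.

Each property implies the preceding one; see Lemma 2.4(i). In these terms, the hypotheses of [8, Theorems 3.4 and 4.1] are:

**(H)** $(A,F)$ is strict and has bounded sublevel sets, and $(A_n,F_n)$ is a natural approximating sequence with $A_n\to A$.

We use dilations of $P$ in the spirit of Henig [18]. For $\delta\ge0$, let
$$T_\delta y:=y+\delta\,\xi(y)e,\qquad P_\delta:=T_\delta^{-1}(P).$$
The linear map $T_\delta$ is invertible, and $\xi(T_\delta y)=(1+\delta)\xi(y)$. Hence $P_\delta$ is a pointed, closed and convex cone, and $\xi>0$ on $P_\delta\setminus\{0\}$. Directly from the definition,
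$$P_\delta\setminus\{0\}\subseteq\operatorname{int}P_{\delta'}\quad(\delta<\delta'),\qquad\limsup_nP_{\delta_n}\subseteq P\quad(\delta_n\to0).\tag{1}$$
Let $M(\delta)$, $E(\delta)$ and $\operatorname{epi}_\delta F$ be the minimal point set, the minimizer set and the epigraph with respect to $P_\delta$. The first two shrink as $\delta$ grows. For $\delta>0$ they are contained in $M^H$ and $E^H$, respectively.

**Lemma 2.1** *For every problem, the following hold.*

(i) $\operatorname{int}D=F(A)+\operatorname{int}P=\operatorname{cl}D+\operatorname{int}P$. *Hence $M^w=F(A)\cap\partial D$ and $E^w=W\cap\operatorname{gph}F$.*

(ii) *$M$ is the set of minimal points of $D$, and $S(y)=F^y\times\{y\}\subseteq E$ for $y\in M$.*

(iii) *If $y\notin\operatorname{int}D$, then $y+te\in\partial D$ for some $t\ge0$.*

*Proof* (i) The set $F(A)+\operatorname{int}P$ is an open subset of $D$. If $y\in\operatorname{int}D$, then $y-te\in D$ for some $t>0$, so $y\in\operatorname{cl}D+\operatorname{int}P$. If $z<y$ with $z\in\operatorname{cl}D$, then $z'<y$ for some $z'\in D$, so $y\in F(A)+\operatorname{int}P$.

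(ii) This follows from the pointedness of $P$, because every point of $D$ lies above a point of $F(A)$.

(iii) The half-line $y+\mathbb R_+e$ starts outside $\operatorname{int}D$ and eventually enters it. □

The next fact is a standard property of connected sets; compare [19, Corollary 4.12].

**Lemma 2.2** *Let $C_n$ be connected subsets of a Euclidean space, and let $c_n\in C_n$ be a bounded sequence. If $\limsup_nC_n\subseteq C$ with $C$ compact, then $\sup_{w\in C_n}d(w,C)\to0$.*

*Proof* We have $d(c_n,C)\to0$. If the assertion fails, connectedness gives $r>0$ and, for infinitely many $n$, points $w_n\in C_n$ with $d(w_n,C)=r$. These points have a cluster point outside $C$, which is impossible. □

**Lemma 2.3** *Let $K$ be a convex cone containing $0$, and let $G+(\{0\}\times K)\subseteq G$. If $\{x:(x,\alpha)\in G\}$ is connected, then so is $G\cap(\mathbb R^k\times(\alpha-K))$.*

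*Proof* Each point $(x,y)$ of the latter set is joined to $(x,\alpha)$ by a segment within that set. □

**Lemma 2.4** *Let $(A,F)$ be natural, $\delta\ge0$ and $\alpha\in\mathbb R^l$. Then:*

(i) *$\operatorname{epi}_\delta F$ is closed, and $L:=\{x:(x,\alpha)\in\operatorname{epi}_\delta F\}$ is convex;*

(ii) $\bigcap_{\delta'>0}\operatorname{epi}_{\delta'}F=\operatorname{epi}F$;

(iii) *if $F$ is convex-valued, then $C:=\operatorname{epi}F\cap(\mathbb R^k\times(\alpha-P_\delta))$ is connected.*

*Proof* Since $F$ is upper semicontinuous and compact-valued, the relations $x_j\to x$ and $(x_j,y_j)\in\operatorname{gph}F$ imply that a subsequence of $\{y_j\}$ converges to a point of $F(x)$. This gives the closedness in (i). Together with (1), it also gives (ii).

If $y_i\in F(x_i)\cap(\alpha-P_\delta)$ for $i=1,2$, then all convex combinations of $y_1$ and $y_2$ lie in $\alpha-P_\delta$. The $P$-NQF property therefore shows that $L$ is convex.

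For (iii), suppose that $C$ is the union of disjoint nonempty closed sets $C^1$ and $C^2$. The projection of $C$ on $\mathbb R^k$ is $L$, and the slice of $C$ over each $x\in L$ is convex. Hence the projections $L^1,L^2$ of $C^1,C^2$ form a partition of $L$.

Let $x_j\in L^i$ with $x_j\to x$, and choose $y_j\in F(x_j)\cap(\alpha-P_\delta)$. Then $(x_j,y_j)\in C^i$, and a subsequence converges to a point of $C^i$. Thus $L^1$ and $L^2$ are closed, contrary to the convexity of $L$. □

We shall use the following weak boundedness condition:

**(B)** $S(\alpha)$ is nonempty and bounded for every $\alpha\in\partial D$.

It implies $M_b=M$.

**Lemma 2.5** *If $(A,F)$ is strict, then $M_b=M=M^w$ and $E_s=E$. If, moreover, $D$ is closed, then* (B) *holds. The set $D$ is closed whenever the sublevel sets are bounded.*

*Proof* Let $\alpha\in\partial D$. If $F^\alpha$ contained two points, the $P$-SNQF property at their midpoint would give $\alpha\in\operatorname{int}D$. So $F^\alpha$ has at most one point, whence $M_b=M$ and $E_s=E$.

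The equality $M=M^w$ is [8, Lemma 2.3]. To verify it, let $y\in M^w$ and $z\in F(A)$ with $z\le y$ and $z\ne y$. Both points belong to $F(x)$, where $F^y=\{x\}$. Rotundity gives $z'\in\operatorname{int}F(x)$ with $z'\le y$. Then $y\in\operatorname{int}D$, a contradiction.

If $D$ is closed and $\alpha\in\partial D$, then $S(\alpha)=\{x\}\times\big((F(x)+P)\cap(\alpha-P)\big)$ for some $x\in A$. This set is nonempty. It is bounded because $F(x)$ is bounded and $\|p\|\le c\,\xi(p)$ on $P$.

Finally, suppose that the sublevel sets are bounded. Let $(x_j,y_j)\in\operatorname{epi}F$ with $y_j\to y$. Eventually $x_j\in F^{y+e}$, so $\{x_j\}$ has a cluster point. Since $\operatorname{epi}F$ is closed, $y\in D$. □

## 3 Stability of the Minimal Point Sets

From now on, approximating sequences are understood to approximate $(A,F)$, and finitely many terms may be discarded. The first two propositions give the sufficiency of our criteria. The next two construct the perturbations needed for necessity.

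**Proposition 3.1** *Let $(A_n,F_n)$ be an approximating sequence, and let $y\in M_b$. For large $n$ there are $(x_n,y_n)\in E_n(\delta_n)$ with $y_n\to y$ and $d(x_n,F^y)\to0$, in each of the following cases:*

(a) *the sequence is level-connected, and $\delta_n=0$;*

(b) *the sequence is natural and convex-valued, and $\delta_n\ge0$ is any sequence tending to $0$;*

(c) *the sequence is natural, and $\delta_n>0$ is a suitable sequence tending to $0$.*

*Proof* In cases (a) and (b), let $G_n:=\operatorname{epi}F_n$.

In case (c), fix $n$. By Lemma 2.4, the compact sets $\operatorname{epi}_\delta F_n\cap\mathbb B(0,n)$ decrease to $\operatorname{epi}F_n\cap\mathbb B(0,n)$ as $\delta\downarrow0$. Choose $\delta_n\in\,]0,1/n[$ so that every point of $\operatorname{epi}_{\delta_n}F_n\cap\mathbb B(0,n)$ is within $1/n$ of $\operatorname{epi}F_n$. Let $G_n:=\operatorname{epi}_{\delta_n}F_n$.

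In all cases, $G_n$ is closed and
$$\operatorname{epi}F_n\subseteq G_n\subseteq\operatorname{epi}_{\delta_n}F_n,\qquad\limsup_nG_n\subseteq\operatorname{epi}F.$$
Take $x\in F^y$ and $(u_n,\alpha_n)\in\operatorname{epi}F_n$ converging to $(x,y)$. Put
$$C_n:=G_n\cap\big(\mathbb R^k\times(\alpha_n-P_{\delta_n})\big).$$
This closed set contains $(u_n,\alpha_n)$, and it is connected by Lemmas 2.3 and 2.4. By (1) and Lemma 2.1(ii),
$$\limsup_nC_n\subseteq S(y)=F^y\times\{y\},$$
and the last set is compact. Lemma 2.2 shows that $C_n$ is compact for large $n$ and that its points approach $F^y\times\{y\}$ uniformly.

Let $(x_n,y_n)$ minimize $(u,v)\mapsto\xi(v)$ on $C_n$. Suppose that $(u,v)\in\operatorname{gph}F_n$ and $y_n-v\in P_{\delta_n}$. Then $(u,v)\in C_n$, so $\xi(y_n-v)\le0$ and $v=y_n$. Such a pair exists with $u=x_n$, because $G_n\subseteq\operatorname{epi}_{\delta_n}F_n$. Hence $y_n\in F_n(x_n)$ and $(x_n,y_n)\in E_n(\delta_n)$. □

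**Proposition 3.2** *Let $(A_n,F_n)$ be an approximating sequence.*

(i) *The set $\limsup_nM_n^w$ does not meet $\operatorname{int}D$, and $\limsup_nE_n^w\subseteq W$.*

(ii) *Suppose that the sequence is level-connected and* (B) *holds. If $(x_n,y_n)\in E_n^w$ and $y_n\to y$ along a subsequence, then $\{x_n\}$ is bounded along that subsequence.*

*Proof* (i) Let $y_n\in M_n^w$ tend to $y\in\operatorname{int}D$ along a subsequence. Choose $z\in D$ with $z<y$, and $z_n\in D_n$ with $z_n\to z$. Eventually $z_n<y_n$, which contradicts $y_n\in\partial D_n$. The second assertion follows because $\limsup_nE_n^w\subseteq\operatorname{epi}F$.

(ii) By (i) and Lemma 2.1(iii), there is $\alpha\in\partial D$ with $y\le\alpha$. By (B), there is $u\in F^\alpha$. Choose $(u_n,v_n)\in\operatorname{epi}F_n$ converging to $(u,\alpha)$.

Since $e\in\operatorname{int}P$, there are numbers $s_n\to0$ with $v_n\le\alpha+s_ne$ and $y_n\le\alpha+s_ne$ along the subsequence. The sections $S_n(\alpha+s_ne)$ are connected by Lemma 2.3, and they contain both $(u_n,v_n)$ and $(x_n,y_n)$. Their upper limit lies in the compact set $S(\alpha)$. Now apply Lemma 2.2. □

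**Proposition 3.3** *Let $(A,F)$ be quasiconvex. There is a quasiconvex approximating sequence along which*
$$M_n^H,\ M_n,\ M_n^w\to\partial D\qquad\text{and}\qquad E_n^H,\ E_n,\ E_n^w\to W.$$
*If $(A,F)$ is natural, the sequence can be chosen natural, with $A_n\to A$.*

*Proof* Let $Y_n:=\mathbb R^l$ for the first assertion and $Y_n:=\mathbb B(0,n)$ for the second. Put
$$G_n:=\operatorname{epi}F\cap(\mathbb B(0,n)\times Y_n),\qquad R_n:=T_{1/n}.$$
For large $n$, define $(A_n,F_n)$ by
$$\operatorname{gph}F_n:=\{(x,R_n^{-1}y):(x,y)\in G_n\}.$$
Since $R_nP\subseteq P$, we have
$$G_n\subseteq\{(x,R_nz):(x,z)\in\operatorname{epi}F_n\}=G_n+(\{0\}\times R_nP)\subseteq\operatorname{epi}F.\tag{2}$$
The sets $G_n$ increase to the closed set $\operatorname{epi}F$, and $R_n$ tends to the identity. Hence $\operatorname{epi}F_n\to\operatorname{epi}F$.

If $Y_n=\mathbb R^l$, the first inclusion in (2) is an equality. So $\operatorname{epi}F_n$ is closed, and $F_n^\alpha=F^{R_n\alpha}\cap\mathbb B(0,n)$ is convex.

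Suppose instead that $(A,F)$ is natural and $Y_n=\mathbb B(0,n)$. Then $\operatorname{gph}F_n$ is compact. Thus $A_n$ is compact, and $F_n$ is upper semicontinuous and compact-valued. Given $(x_i,y_i)\in G_n$ for $i=1,2$ and $\lambda\in[0,1]$, apply the $P$-NQF property to points of $F(x_i)$ lying below $y_i$. Since balls are convex, we obtain $\eta\in[0,1]$ with
$$\big(\lambda x_1+(1-\lambda)x_2,\ \eta y_1+(1-\eta)y_2\big)\in G_n.$$
Hence $A_n$ is convex and $F_n$ is $P$-NQF. The sets $A_n$ increase to $A$, so $A_n\to A$.

It remains to identify the limits. We use the following observation.

(∗) If $(x,z)\in G_n$ and no $(u,v)\in G_n$ satisfies $v<z$, then $(x,R_n^{-1}z)\in E_n^H$.

Indeed, $F_n(A_n)$ then misses $R_n^{-1}z-\operatorname{int}P_{1/n}$. By (1), the pair belongs to $E_n(1/(2n))$.

Every point of $W$ satisfies the hypothesis of (∗) for large $n$. Therefore $W\subseteq\liminf_nE_n^H$.

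Next, let $z\in\partial D$. By Lemma 2.1(i), $z+te\in D$ for $t>0$ and $z+te\notin D$ for $t<0$. The projections $Z_n$ of $G_n$ on $\mathbb R^l$ are closed and increase to $D$. Consequently,
$$t_n:=\min\{t:z+te\in Z_n\}$$
exists for large $n$, and $t_n\to0$. In particular, eventually $z+t_ne\in\operatorname{int}Y_n$.

If some $(u,v)\in G_n$ satisfied $v<z+t_ne$, then $(u,z+te)\in G_n$ for $t$ slightly smaller than $t_n$. This contradicts the definition of $t_n$. By (∗), $R_n^{-1}(z+t_ne)\in M_n^H$. Thus $\partial D\subseteq\liminf_nM_n^H$.

Finally, $F_n(A_n)\subseteq R_n^{-1}D$ gives $\limsup_nM_n^w\subseteq\operatorname{cl}D$. Proposition 3.2(i) now yields $\limsup_nM_n^w\subseteq\partial D$ and $\limsup_nE_n^w\subseteq W$. □

**Proposition 3.4** *Let $(A,F)$ be quasiconvex, with $D$ closed and $M\not\subseteq\operatorname{cl}M_b$. There are an open set $U$ meeting $M$ and a quasiconvex approximating sequence such that $M_n\cap U=\emptyset$ for all $n$.*

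*Proof* For each of the $2k$ functionals $\ell(x)=\pm x_i$, let
$$N_\ell:=\{y\in M:\ell\text{ is unbounded above on }F^y\}.$$
These sets cover $M\setminus\operatorname{cl}M_b$, which is nonempty and open in $M$. A finite union of nowhere dense sets is nowhere dense. Hence there are $\ell$ and an open set $U$ with $\emptyset\ne U\cap M\subseteq\operatorname{cl}N_\ell$. Define
$$O_n:=N_\ell-\tfrac1ne+\operatorname{int}P,\qquad\rho_n(\alpha):=\min\{1,\ d(\alpha,\mathbb R^l\setminus O_n)\}.$$
The set $O_n$ is open, contains $U\cap M$, and satisfies $O_n+P\subseteq O_n$. Therefore $\rho_n$ is continuous, nondecreasing with respect to $\le$, and positive exactly on $O_n$. Put
$$G_n:=\Big\{(x,\alpha):x\in F^{\alpha+e/n},\ \text{and }\big(\alpha\in D\ \text{ or }\ \ell(x)\rho_n(\alpha)\ge1\big)\Big\}.$$
This set is closed and stable under addition of $\{0\}\times P$. It is thus the epigraph of a problem $(A_n,F_n)$.

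The sublevel set $F_n^\alpha$ is either empty, or $F^{\alpha+e/n}$, or the intersection of the latter with a half-space. So the problem is quasiconvex. Moreover,
$$\operatorname{epi}F\subseteq G_n\subseteq\operatorname{epi}F-(0,e/n),$$
which gives $G_n\to\operatorname{epi}F$.

If $\alpha\in O_n$, then $F^{\alpha+e/n}\supseteq F^y$ for some $y\in N_\ell$. Hence $\ell$ is unbounded above on $F^{\alpha+e/n}$, and $F_n^\alpha\ne\emptyset$. It follows that $D_n=D\cup O_n$.

A minimal point of $D_n$ cannot belong to the open set $O_n$. It therefore belongs to $D$, and hence to $M$. Since $U\cap M\subseteq O_n$, it lies outside $U$. □

**Theorem 3.1** (i) *Along every level-connected approximating sequence, $\operatorname{cl}M_b\subseteq\liminf_nM_n$. Along every natural one, $\operatorname{cl}M_b\subseteq\liminf_nM_n^H$.*

(ii) *Let $(A,F)$ be quasiconvex with $D$ closed. Then $M\subseteq\liminf_nM_n$ along every quasiconvex approximating sequence if and only if $M\subseteq\operatorname{cl}M_b$.*

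*Proof* Part (i) follows from cases (a) and (c) of Proposition 3.1, since lower limits are closed. Part (ii) follows from (i) and Proposition 3.4. □

We can now state the main result on minimal point sets.

**Theorem 3.2** *For a quasiconvex problem $(A,F)$, the following are equivalent:*

(a) *$M_n\to M$ along every quasiconvex approximating sequence;*

(b) *$M_n\to M$ and $M_n^w\to M^w$ along every level-connected approximating sequence;*

(c) *$M=\partial D$, and $M_b$ is dense in $M$.*

*When they hold, $M_n^H\to M$ along every natural approximating sequence.*

*Proof* Clearly (b) implies (a).

Assume (a). Proposition 3.3 gives $M=\partial D$. In particular, $\partial D\subseteq D$, so $D$ is closed. Theorem 3.1(ii) now gives (c).

Assume (c), and take a level-connected approximating sequence. We have $M^w=M$, and Theorem 3.1(i) gives $M\subseteq\liminf_nM_n$. Let $y_n\in M_n^w$ tend to $y$ along a subsequence. By Proposition 3.2(i) and Lemma 2.1(iii),
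$$y+te\in\partial D=M\quad\text{for some }t\ge0.$$
Choose $z_n\in M_n$ with $z_n\to y+te$. If $t>0$, then eventually $y_n<z_n$, which contradicts the minimality of $z_n$. Thus $t=0$, and $\limsup_nM_n^w\subseteq M$. This proves (b).

The last assertion follows from this upper inclusion and Theorem 3.1(i). □

**Corollary 3.1** *Let $(A,F)$ be strict, or natural with bounded sublevel sets. Then $M_n\to M$ along every natural approximating sequence with $A_n\to A$ if and only if $M=\partial D$. If $l\ge2$ and $A$ is bounded, this condition fails.*

*Proof* In both cases $M_b=M$. The equivalence follows from Theorem 3.2 and Proposition 3.3.

If $A$ is bounded, then $F(A)$ is compact. So $M$ is bounded and $\xi$ is bounded below on $D$. Every line parallel to $e$ then meets $\partial D$, which is therefore unbounded when $l\ge2$. □

Thus, when $l\ge2$, the conclusion of [8, Theorem 3.4] fails along some admissible sequence for *every* admissible limit problem with bounded feasible set. Here is an explicit instance.

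*Example 3.1* Let $P=\mathbb R^2_+$, $A_n=A=[0,1]$, and
$$F(x)=\{(x,x)\},\qquad F_n(x)=\{(\max\{x,1-nx\},\,x)\}.$$
The components are continuous and convex, and $(A,F)$ is strict. We have $\operatorname{epi}F_n\subseteq\operatorname{epi}F$, and $F_n(x)=F(x)$ for $x\ge1/(n+1)$. Hence (H) holds. However, $M=M^w=\{(0,0)\}$, while
$$M_n=M_n^w=\{(1-nx,x):0\le x\le1/(n+1)\}\to[0,1]\times\{0\}.$$
Also $(0,(1,0))\in E_n\setminus E$ for all $n$. So Theorems 3.4 and 4.1 of [8] fail. The gap is in the proof of Theorem 3.2 there, which tacitly assumes that a limit of weak minimal points belongs to $F(A)$.

The Henig statement [8, Theorem 3.5] fails for a further reason. Let $A_n=A=\{0\}$, and let $F_n(0)=F(0)$ be the closed unit disc. Then $M^H$ is an arc without its endpoints, so it is not the limit of any sequence of sets. This is why $M$ is the limit of the Henig sets in Theorem 3.2.

The next example shows that condition (c) permits unbounded preimages and objectives that are not $P$-NQF.

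*Example 3.2* Let $P=\mathbb R^2_+$, $A=\mathbb R^2$, and
$$\varphi(s,t):=\max\Big\{s,\frac{s}{1+t^2}\Big\},\qquad F(s,t):=\{(\varphi(s,t),\varphi(-s,t))\}.$$
The set $\{\varphi\le a\}$ is $\{s\le a\}$ for $a\ge0$, and $\{s\le a(1+t^2)\}$ for $a<0$. So the problem is quasiconvex.

The sum of the two components is $|s|t^2/(1+t^2)$. It vanishes at $(1,0)$ and $(0,1)$ but not at their midpoint, so $F$ is not $P$-NQF.

Here $D=\{y:y_1+y_2\ge0\}$ and $M=\partial D$. We have $F^{(s,-s)}=\{(s,0)\}$ for $s\ne0$, whereas $F^{(0,0)}=\{0\}\times\mathbb R$. Thus $M_b$ is dense in $M$, and Theorem 3.2(b) holds.

When $M\ne\partial D$, convergence can still be obtained in two ways. The first is to impose the following condition on the sequence:

**(G)** $W\cap\limsup_n\operatorname{gph}F_n\subseteq\operatorname{gph}F$.

**Theorem 3.3** *Suppose that $M^w=M$ and* (B) *holds. Along every level-connected approximating sequence satisfying* (G), *we have $M_n\to M$ and $M_n^w\to M$. If the sequence is natural, then also $M_n^H\to M$.*

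*Proof* Since $M_b=M$, the lower inclusions follow from Theorem 3.1(i). Let $y\in\limsup_nM_n^w$. By Proposition 3.2, there is $x$ with $(x,y)\in\limsup_nE_n^w\subseteq W$. Condition (G) gives $(x,y)\in W\cap\operatorname{gph}F=E^w$. Hence $y\in M^w=M$. □

*Remark 3.1* Condition (G) holds if $A_n\to A$ and single-valued objectives converge continuously.

It also follows from epigraphical convergence alone for a quasiconvex sequence of single-valued objectives $f_n$, provided that $A=\mathbb R^k$ and the limit $f$ is single-valued and continuous. To see this, let $(x_n,f_n(x_n))\to(x,y)$ along a subsequence. Then $f(x)\le y$.

Given $t>0$, put $\alpha:=f(x)+te$. Choose a simplex with $x$ in its interior whose vertices $v$ satisfy $f(v)<\alpha$. Each vertex is a limit of points of $f_n^\alpha$. By convexity, $x_n\in f_n^\alpha$ eventually, so $y\le f(x)+te$. Letting $t\downarrow0$ gives $y=f(x)$.

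The second way keeps epigraphical convergence and selects a subset of the Henig minimal points. Coupling a regularization parameter to the error in the data is a classical device for approximating Pareto sets [20,21].

**Proposition 3.5** *For every approximating sequence there are positive numbers $\bar\delta_n\to0$ such that $\delta_n\ge\bar\delta_n$ implies $\limsup_nE_n(\delta_n)\subseteq\operatorname{cl}E$. If the sequence is level-connected and* (B) *holds, they can be chosen so that also $\limsup_nM_n(\delta_n)\subseteq\operatorname{cl}M$.*

*Proof* Fix $\delta>0$, and let $(x_n,y_n)\in E_n(\delta)$ tend to $(x,y)$ along a subsequence. Then $(x,y)\in\operatorname{epi}F$.

If $y\notin M$, there is $z\in D$ with $y-z\in P\setminus\{0\}\subseteq\operatorname{int}P_\delta$. Choose $z_n\in D_n$ tending to $z$, and $z_n'\in F_n(A_n)$ with $z_n'\le z_n$. Eventually $y_n-z_n'\in\operatorname{int}P_\delta$, a contradiction. Hence $\limsup_nE_n(\delta)\subseteq E$. Under the additional assumptions, Proposition 3.2(ii) gives $\limsup_nM_n(\delta)\subseteq M$ as well.

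By compactness of balls, there are integers $N_1<N_2<\cdots$ such that, for $n\ge N_j$, every point of $E_n(1/j)\cap\mathbb B(0,j)$ is within $1/j$ of $E$. Under the additional assumptions, require the same of $M_n(1/j)$ and $M$. Put $\bar\delta_n:=1/j$ for $N_j\le n<N_{j+1}$. The result follows because $E_n(\delta)$ and $M_n(\delta)$ shrink as $\delta$ grows. □

**Theorem 3.4** *Suppose that* (B) *holds, and let $(A_n,F_n)$ be a natural, convex-valued approximating sequence. There are positive numbers $\bar\delta_n\to0$, depending on the sequence, such that*
$$M_n(\delta_n)\to\operatorname{cl}M\qquad\text{whenever }\ \bar\delta_n\le\delta_n\to0.$$

*Proof* Since $M_b=M$, Proposition 3.1(b) gives the lower inclusion. Proposition 3.5 gives the upper one. □

*Remark 3.2* By Lemma 2.5, the hypotheses (H) imply (B) and $M_b=M=M^w$. Thus Theorem 3.1(i) recovers the lower inclusions asserted in [8, Theorems 3.4 and 3.5] under weaker assumptions, and Theorem 3.3 repairs the upper ones. Under (H) the set $M$ is closed, as Theorem 3.3 shows when applied to the constant sequence. So the limit in Theorem 3.4 is then $M$ itself.

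## 4 Stability of the Minimizer Sets

We first determine which individual minimizers persist under all quasiconvex perturbations. The answer parallels the localization condition of [14,15], but requires no compactness or continuity. For necessity we need a perturbation that preserves quasiconvexity.

**Theorem 4.1** *Let $(A,F)$ be quasiconvex and $w\in\mathbb R^k\times\mathbb R^l$. The following are equivalent:*

(a) *$w\in\liminf_nE_n$ along every quasiconvex approximating sequence;*

(b) *$w\in\liminf_nE_n$ along every level-connected approximating sequence;*

(c) *every neighborhood of $w$ contains $F^z\times\{z\}$ for some $z\in M$.*

*Proof* If $z\in M$ and $F^z\times\{z\}\subseteq\mathbb B(w,r)$, then Proposition 3.1(a) gives $\limsup_nd(w,E_n)\le r$. Hence (c) implies (b). Clearly (b) implies (a).

Suppose that (c) fails for the ball $V:=\mathbb B(w,r)$, where $r>0$. Then $V$ contains no nonempty section. Indeed, such a section would be compact. Minimizing $(u,v)\mapsto\xi(v)$ on it would produce $z\in M$ with $F^z\times\{z\}\subseteq V$.

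Let $\{(a_i,b_i)\}$ be a dense sequence in $\operatorname{epi}F$, and choose $(a_i',b_i')\in S(b_i)\setminus V$. For each $n$, choose numbers $0<s_{in}'<s_{in}<1/n$, for $i\le n$, so that the $2n$ pairs
$$(a_i,\ b_i+s_{in}e),\qquad(a_i',\ b_i'+s_{in}'e)\qquad(i\le n)$$
have pairwise distinct second components. This is possible because each successive choice must avoid only finitely many values. Let $\Gamma_n$ be the set of these pairs, and put
$$G_n:=\big\{(x,\alpha):x\in\operatorname{conv}\{a:(a,b)\in\Gamma_n,\ b\le\alpha\}\big\}.$$

The set $G_n$ is the union, over the nonempty subsets $\Gamma\subseteq\Gamma_n$, of the closed sets
$$\operatorname{conv}\{a:(a,b)\in\Gamma\}\times\bigcap_{(a,b)\in\Gamma}(b+P).$$
It is therefore the epigraph of a quasiconvex problem $(A_n,F_n)$. Since the sets $F^\alpha$ are convex, $\Gamma_n\subseteq G_n\subseteq\operatorname{epi}F$. By density, $G_n\to\operatorname{epi}F$.

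We have $D_n=\bigcup_{(a,b)\in\Gamma_n}(b+P)$. Thus each $y\in M_n$ is the second component of exactly one pair $(a,y)\in\Gamma_n$. No other pair has its second component below $y$, so $F_n^y=\{a\}$.

The unprimed pairs cannot occur in this way, because $b_i'+s_{in}'e<b_i+s_{in}e$. Therefore $E_n$ consists of primed pairs, and
$$d(w,E_n)\ge r-\|e\|/n.$$
Hence (a) fails. □

**Theorem 4.2** *For a quasiconvex problem $(A,F)$, the following are equivalent:*

(a) *$E_n\to E$ along every quasiconvex approximating sequence;*

(b) *$E_n\to E$ and $E_n^w\to E^w$ along every level-connected approximating sequence;*

(c) *$M=D\cap\partial D$, and $E_s$ is dense in $E$.*

*When they hold, $E_n^H\to E$ along every natural approximating sequence.*

*Proof* By Lemma 2.1, the equality $M=D\cap\partial D$ is equivalent to $E=W$.

Assume (c). Then $E=E^w=W$. Propositions 3.1(a) and 3.2(i) give
$$E\subseteq\operatorname{cl}E_s\subseteq\liminf_nE_n\subseteq\limsup_nE_n^w\subseteq W=E.$$
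This proves (b). Using Proposition 3.1(c) instead gives the assertion about $E_n^H$. Clearly (b) implies (a).

Assume (a). Proposition 3.3 yields $E=W$. In particular, $E$ is closed, and so it is a complete metric space. We finish with a category argument in the manner of Fort [22]. Put
$$\Omega_j:=\{(x,y)\in E:\operatorname{diam}F^y<1/j\}.$$
By Theorem 4.1, each $\Omega_j$ is dense in $E$.

To show that $\Omega_j$ is open in $E$, let $(x_m,y_m)\in E$ tend to $(x,y)\in\Omega_j$. The convex sets $F^{y_m}$ contain $x_m$, and their upper limit lies in the compact set $F^y$. Lemma 2.2 gives
$$\limsup_m\operatorname{diam}F^{y_m}\le\operatorname{diam}F^y<1/j.$$
So eventually $(x_m,y_m)\in\Omega_j$. By Baire's theorem, $E_s=\bigcap_j\Omega_j$ is dense in $E$. □

**Corollary 4.1** *Let $(A,F)$ be strict. Then $E_n\to E$ along every natural approximating sequence with $A_n\to A$ if and only if $M=D\cap\partial D$.*

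*Proof* Lemma 2.5 gives $E_s=E$. Apply Theorem 4.2 for sufficiency and Proposition 3.3 for necessity. □

Under (H) the set $D$ is closed, so Corollaries 3.1 and 4.1 give the same condition $M=\partial D$. In general the two criteria differ, as the following example shows.

*Example 4.1* In Example 3.2, the minimizer $((0,1),(0,0))$ does not belong to $\operatorname{cl}E_s$. Thus the minimal point sets converge along all quasiconvex approximating sequences, but the minimizer sets do not.

By contrast, let $P=\mathbb R^2_+$, $A=\mathbb R$ and $F(x)=\{(x,-x^3)\}$. This problem is quasiconvex, with $M=F(A)=\partial D$ and $E_s=E$. It satisfies both criteria. It is not natural, because $x-x^3$ is not a quasiconvex function.

The two remedies of Sect. 3 also apply to minimizers, and here condition (B) is not needed.

**Theorem 4.3** *Suppose that $E_s$ is dense in $E$, which is the case if $(A,F)$ is strict.*

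(i) *If $M^w=M$, then $E_n\to E$ and $E_n^w\to E$ along every level-connected approximating sequence satisfying* (G). *If the sequence is natural, then also $E_n^H\to E$.*

(ii) *For every natural, convex-valued approximating sequence, there are positive numbers $\bar\delta_n\to0$ such that $E_n(\delta_n)\to\operatorname{cl}E$ whenever $\bar\delta_n\le\delta_n\to0$.*

*Proof* All lower inclusions follow from Proposition 3.1, applied at the points of $E_s$. In (i), Proposition 3.2(i) and (G) give
$$\limsup_nE_n^w\subseteq W\cap\operatorname{gph}F=E^w=E.$$
In (ii), the upper inclusion is Proposition 3.5. □

## 5 Conclusions

For finite-dimensional problems with closed epigraphs and convex sublevel sets, we have characterized the convergence of the minimal point sets and of the minimizer sets along all approximating sequences of the same kind. Each criterion consists of a condition on the boundary of the upper image and a density condition on preimages. Under the hypotheses of [8], the density conditions hold automatically, and $M=\partial D$ is exactly what must be added to make Theorems 3.4 and 4.1 of that paper valid. When this condition fails, convergence is recovered under (G) or, for convex-valued approximations, by dilating the cone.

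The convergence results for the Henig sets require natural approximations. The necessity of the density conditions was proved with quasiconvex approximations, which need not be natural. We have not determined exact criteria within the natural class for limit problems that violate these density conditions.
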